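# A programmable support vector machine with asymmetric squared loss: designed kernels and the label cost of small asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** The Laplacian support vector machine with asymmetric squared loss (asy-LapSVM) reduces to regularized least squares when its parameter $u$ equals $1/2$. We study what the asymmetry can achieve when the kernel is designed freely, but without seeing the labels. For every $u\in(1/2,1)$, a suitable kernel makes the convex training problem carry out a prescribed computation on the labels. Given $8S+1$ samples known to share a label, it evaluates any Boolean circuit with $S$ gates exactly. Without such samples, for a known atomless marginal and a totally bounded family of possibly noisy targets, it simulates bounded-depth networks of label statistics at polynomial cost. Consequently, noiseless slabs under the standard Gaussian distribution in $\mathbb R^d$ are learned to error $\varepsilon$ from $(2u-1)^{-2}(d/\varepsilon)^{O(1)}$ labels. We prove that the exponent $2$ is optimal over all label-independent kernels, graphs and regularization parameters. For $\varepsilon=d^{-4}$, the optimal number of labels is $(2u-1)^{-2}$ up to factors polynomial in $d$, until $2u-1$ is exponentially small in $d$. The kernels are artificial and are not proposed for practical use.

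**Keywords** Semi-supervised learning · Support vector machine · Asymmetric squared loss · Label complexity · Lower bound

**Mathematics Subject Classification** 68Q32 · 62H30 · 90C20

## 1 Introduction

A support vector machine (SVM) is specified by a kernel and a convex loss. Huang et al. (2014) proposed the asymmetric squared loss for classification, and Pei et al. (2021) combined it with the manifold regularization of Belkin et al. (2006). The resulting classifier, asy-LapSVM, has an asymmetry parameter $u$ and becomes Laplacian regularized least squares (LapRLS) at $u=1/2$. Pei et al. reduced training to an absolute value equation and proved that a simple iteration solves it at a linear rate. Their experiments show mostly modest gains over LapRLS and little dependence on $u\in[0.55,0.99]$. It is natural to ask how far the gain can be pushed, and how much asymmetry is needed.

One line of earlier work compares losses for a given kernel. Rifkin (2002) found that the squared loss and the hinge loss perform about equally well in experiments. Muthukumar et al. (2021) proved that the hard-margin SVM and the minimum-norm least-squares classifier coincide in certain overparameterized Gaussian models.

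A second line bounds all kernels at once. Kamath et al. (2020) showed that a kernel method needs at least as many labels as the dimension required to represent the targets approximately, even when the marginal distribution is known. This argument uses only the representer theorem, so it cannot distinguish one training loss from another.

In this paper, we show that any asymmetry allows the kernel to act as a program that is executed on the labels. Write $\delta=2u-1$. The results are as follows:

- If $8S+1$ samples at known positions share a label, then for every $\delta\in(0,1)$ an input-dependent kernel makes asy-LapSVM evaluate any Boolean circuit with $S$ gates exactly (Theorem 1). Thus one known cluster of constant label suffices to learn halfspaces under atomless marginals, at a cost polylogarithmic in the inverse margin and independent of $u$ (Corollary 1).
- Without such a cluster, and with label noise allowed, a fixed kernel simulates a network of constant depth $D$ from $\delta^{-2D}$ times polynomially many labels. Here the marginal is known and atomless, and the family of targets is totally bounded (Theorem 2).
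- Noiseless Gaussian slabs are therefore learned from $\delta^{-2}(d/\varepsilon)^{O(1)}$ labels (Theorem 3). Conversely, if the number of labels satisfies $l\le e^{c_0d}$ and $\delta^2l\log^2l\le c_0$, then every label-independent choice of kernel, graph and regularization parameters has worst-case error at least $c_0/\log^4l$ (Theorem 4). Here $c_0>0$ is an absolute constant.

Slabs are separated by quadratic polynomials, so the dimension argument gives a lower bound of at most $O(d^2)$ for them. To our knowledge, neither the simulation theorems nor the dependence of the optimal label complexity on $u$ was known.

Several ideas are borrowed. Abbe and Sandon (2020) and Abbe et al. (2021) emulate general learning algorithms by gradient descent on specially designed neural networks. Our question is the analogue for a strongly convex kernel machine. Making a symmetric network behave like a feedforward one by separating the scales of its layers is a familiar device (Orponen 1996; Xie and Seung 2003), and quadratic programs are known to represent rectifier layers (Amos and Kolter 2017). The additional difficulty here is that the loss is fixed and every neuron must be made of training samples whose labels are unknown. Other debts are noted where they occur.

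Section 2 gives the background. Section 3 contains the two constructions. Section 4 determines the effect of $u$ on the slab problem, and Sect. 5 concludes.

## 2 Background

In this section, we recall the classifier and rewrite it in a form suited to kernel design. Throughout, $C$ denotes a large absolute constant that may change from line to line.

### 2.1 Semi-supervised SVM with asymmetric squared loss

Let $x_1,\dots,x_n\in\mathbb R^d$ be inputs, of which the first $l$ have labels $y_i\in\{-1,1\}$. Let $k$ be a positive semi-definite kernel with feature map $\phi$, and let $L$ be a positive semi-definite $n\times n$ matrix, usually a graph Laplacian. Eliminating the slack variables from problem (32) of Pei et al. (2021) shows that asy-LapSVM returns the function $f(x)=w^T\phi(x)+b$ minimizing

$$
\frac12(\|w\|^2+b^2)+\frac c2\sum_{i=1}^lV_u\big(1-y_if(x_i)\big)+\frac\lambda2\sum_{i,j=1}^nL_{ij}\,w^T\phi(x_i)\,w^T\phi(x_j),\tag{1}
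$$

where $V_u(r)=u^2r^2$ for $r\ge0$ and $V_u(r)=(1-u)^2r^2$ for $r<0$. We take $1/2\le u<1$ and set

$$
\delta=2u-1,\qquad \kappa=u^2-\frac\delta2,\qquad \psi(r)=\frac12V_u'(r)=\kappa r+\frac\delta2|r|.\tag{2}
$$

The function $\psi$ is $1$-Lipschitz, and $\psi(1)=u^2$.

A *design* is a measurable, possibly randomized rule that selects $k$, $L$, $c>0$ and $\lambda\ge0$. It may use $u$, the marginal distribution and the ordered list of all inputs, but not the labels. Samples are independent and identically distributed. The error is

$$
\operatorname{err}=\Pr[yf(x)\le0],
$$

where the probability is over the training sample, the design and a fresh pair $(x,y)$.

### 2.2 Absolute value form of the classifier

The equation in the next lemma restates Eq. (46) of Pei et al. (2021). Part (ii) says that its coefficients are essentially free. Let $y=(y_1,\dots,y_l)^T$ and $Y=\operatorname{diag}(y)$. Absolute values of vectors are taken entrywise.

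**Lemma 1** *(i) For any $k,L,c,\lambda$ and inputs, there are a symmetric matrix $M$ with $\|M\|\le1$ and a map $s:\mathbb R^d\to\mathbb R^l$, both independent of the labels, such that $f(x)=s(x)^Tv$, where $v$ is the unique solution of*

$$
v=y+\delta Y|y+Mv|.\tag{3}
$$

*Moreover, $\|v-y\|\le2\delta\sqrt l/(1-\delta)$.*

*(ii) If $x_1,\dots,x_l$ are distinct, then every symmetric $M$ with $\|M\|<1$, together with every map $s$ prescribed outside $\{x_1,\dots,x_l\}$, arises from some $k$ and $c$ with $\lambda=0$.*

*Proof* (i) The first and last terms of (1) form half a squared Hilbert norm on the pairs $(w,b)$. Let $\tilde k(x,x')$ be the inner product of the evaluation functionals at $x$ and $x'$ for this norm, and let $G=(\tilde k(x_i,x_j))_{i,j\le l}$. Stationarity gives

$$
f=\sum_i\beta_i\tilde k(x_i,\cdot),\qquad \beta_i=cy_i\psi(r_i),\qquad r_i=1-y_i(G\beta)_i.
$$

Put $\mu=1/(cu(1-u))$. Checking the two signs of $r_i$ gives $\mu y_i\beta_i-r_i=\delta|\mu y_i\beta_i+r_i|$. After multiplication by $y_i$, this is (3) with

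$$
v=(\mu I+G)\beta,\qquad M=(\mu I-G)(\mu I+G)^{-1}.
$$

We take $s(x)=(\mu I+G)^{-1}(\tilde k(x_i,x))_{i\le l}$. The right side of (3) is a contraction in $v$, so the solution is unique. The last claim follows from $\|v-y\|\le\delta(2\sqrt l+\|v-y\|)$.

(ii) Let $e$ be the vector of ones and put $G=\mu(I-M)(I+M)^{-1}$. Choose $c$ so small, and hence $\mu$ so large, that $G_0=G-ee^T$ is positive definite. Let $a(x_i)$ be the $i$th column of $G_0$, and let $a(x)=(\mu I+G)s(x)-e$ at all other points. The kernel $k(x,x')=a(x)^TG_0^{-1}a(x')$ satisfies $k(x_i,x)=a(x)_i$. Since $\tilde k=k+1$ when $\lambda=0$, it yields the required $M$ and $s$. □

## 3 Programming asy-LapSVM through the kernel

In this section, we first assume that some samples are known to share a label, and obtain exact computation of any depth. We then remove this assumption at the price of a cost that grows with the depth.

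### 3.1 Boolean circuits

Consider a circuit with $S$ two-input AND gates and any number of NOT gates. It reads $y^\circ=(y_1,\dots,y_{l_0})$ as the bits $(1+y_i)/2$ and returns bits $z_1(y^\circ),\dots,z_r(y^\circ)$.

**Theorem 1** *Let $1/2<u<1$, let $x_1,\dots,x_l$ be distinct, and let $T\subset\{l_0+1,\dots,l\}$ have $8S+1$ elements. For any real functions $h_0,\dots,h_r$ there are a kernel and $c>0$, independent of the labels, with the following property. If $\lambda=0$ and all samples in $T$ have the same label $\sigma$, then*

$$
f(x)=\sigma\Big(h_0(x)+\sum_{t=1}^rz_t(\sigma y^\circ)h_t(x)\Big)\qquad\text{for all }x\notin\{x_1,\dots,x_l\}.
$$

*Proof* Replacing $y$ by $-y$ in (3) replaces $v$ by $-v$, so we may assume $\sigma=1$. Number the AND gates in order of evaluation. If gate $j$ has input bits $p_j,q_j$, put $g_{j1}=p_j-q_j$ and $g_{j2}=p_j+q_j-1$. Then

$$
|g_{j1}|+|g_{j2}|=1,\qquad p_jq_j=\tfrac12\big(p_j+q_j-|g_{j1}|\big).\tag{4}
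$$

Split $T$ into a set $T_1$ of $4S$ indices and a set $T_2$ of $4S+1$ indices. Divide $T_1$ into pairs indexed by $(j,i)$ with $j\le S$ and $i\in\{1,2\}$. Let $d_{ji}$ be the difference of the two coordinate vectors of pair $(j,i)$.

Fix $\eta\in(0,1)$ and put $\Sigma=4S+2\delta\sum_{j\le S}\eta^j$. By the intermediate value theorem there is $\gamma\in(0,1/(4S+1)]$ such that

$$
\gamma(4S+1)\omega=1,\qquad\text{where }\omega=1+\delta|1-\gamma\Sigma|.
$$

Define a candidate solution $v$ as follows. Its entries are $(1+\delta)y_i$ outside $T$. They are $1+\delta\eta^j|g_{ji}|$ on both members of pair $(j,i)$, and $\omega$ on $T_2$. Then $d_{ji}^Tv=0$. By (4), the entries on $T_1$ sum to $\Sigma$ for every $y^\circ$.

The constant $1$, each entry of $y^\circ$ and each $|g_{ji}|$ can be read off from $v$ by a label-independent linear functional. For $|g_{ji}|$ its norm is $O(\eta^{-j})$, and for the others it is $O(1)$. The implied constants do not depend on $\eta$. By (4) and induction, every bit in the circuit is also such a functional of $v$. The inputs of gate $j$ involve only earlier gates, so

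$$
g_{ji}=a_{ji}^Tv\qquad\text{with }\|a_{ji}\|=O(\eta^{1-j}).
$$

Now set

$$
M=-\gamma\big(1_{T_1}1_{T_2}^T+1_{T_2}1_{T_1}^T\big)+\sum_{j,i}\eta^j\big(d_{ji}a_{ji}^T+a_{ji}d_{ji}^T\big).
$$

Then $\|M\|\le\sqrt{4S/(4S+1)}+O(\eta)<1$ for small $\eta$, and

$$
Mv=-1_{T_1}-\gamma\Sigma\,1_{T_2}+\sum_{j,i}\eta^jg_{ji}d_{ji}.
$$

Hence $y+Mv$ equals $y_i$ outside $T$, equals $\pm\eta^jg_{ji}$ on pair $(j,i)$, and equals $1-\gamma\Sigma$ on $T_2$. Thus $v$ solves (3).

Since $1$ and the output bits are linear functionals of $v$, we can choose $s(x)$ with $s(x)^Tv=h_0(x)+\sum_tz_th_t(x)$. Lemma 1(ii) completes the proof. □

The hypothesis on $T$ holds under a weak form of the cluster assumption of semi-supervised learning.

**Corollary 1** *Let the marginal be atomless and supported in the unit ball, and suppose that $y\,w_*^Tx\ge\rho>0$ almost surely for some unit vector $w_*$. Suppose the label is constant on a known set of mass at least $\pi_0$. For every $u\in(1/2,1)$ and $\varepsilon\in(0,1/2]$, there is a design, using no further knowledge of the distribution, that has error at most $\varepsilon$ with*

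$$
l=\pi_0^{-1}\operatorname{poly}\big(d,1/\varepsilon,\log(2/\rho)\big)
$$

*labels. The polynomial does not depend on $u$.*

*Proof* Take $l_0=\lceil C(d/\varepsilon)\log(2/\varepsilon)\rceil$. With probability at least $1-\varepsilon/3$, every homogeneous halfspace consistent with the first $l_0$ samples has error at most $\varepsilon/3$ (Blumer et al. 1989).

We may assume that $\rho$ is a power of two. Round these inputs to dyadic vectors $\tilde x_i$ with $\|\tilde x_i-x_i\|_1\le\rho/4$. The linear program

$$
\|w\|_\infty\le1,\qquad y_iw^T\tilde x_i\ge\rho/2\quad(i\le l_0)
$$

is feasible for both $y^\circ$ and $-y^\circ$. Any solution, rounded coordinatewise to within $\rho/(8d)$, classifies the original inputs correctly. Linear programming takes polynomial time (Khachiyan 1979). Hence a circuit of size $S=\operatorname{poly}(d,1/\varepsilon,\log(2/\rho))$ computes the binary digits of such a $w$ from the labels, and $w^Tx$ is affine in these digits.

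Among $CS/(\pi_0\varepsilon)$ further samples, at least $8S+1$ fall in the known set with probability at least $1-\varepsilon/3$. Almost surely all inputs, including the test point, are distinct. Theorem 1 now applies. □

### 3.2 Networks without a cluster of constant label

If no samples are known to share a label, each neuron is disturbed by the labels of the samples that form it. We average this disturbance away.

Let $P$ be an atomless marginal. A target is a function $g(x)=E[y\mid x]$, so label noise is allowed. Let $\mathcal G$ be a family of targets that is totally bounded in $L^2(P)$. Put $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$.

A *network of depth $D\ge1$ and size $R\ge2$* consists of a map $H:\mathbb R^d\to\mathbb R^r$ with $E\|H(x)\|^2\le R$ and layers $N_t:\mathbb R^r\to\mathbb R^r$ of the form

$$
N_t(\omega)=\sum_{j=1}^B\operatorname{clip}(a_{tj}^T\omega)\,o_{tj},\qquad t=1,\dots,D,
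$$

with $B,\|a_{tj}\|,\|o_{tj}\|\le R$. Its score $F$ for a given target is defined by

$$
m_0=E[yH(x)],\qquad m_t=N_t(m_{t-1}),\qquad F(x)=m_D^TH(x).
$$

**Theorem 2** *Fix $P$, $\mathcal G$ and a network as above. Let $1/2<u<1$, let $\xi,\varepsilon\in(0,1/2]$, and let*

$$
l\ge\delta^{-2D}\Big(\frac{R^D}{\xi\varepsilon}\Big)^{CD}.
$$

*Fix $n\ge l$ and any rule for building $L$ from the inputs. There are a finite-rank kernel and numbers $c,\lambda_0>0$, independent of the sample and of the target, such that for every $\lambda\in[0,\lambda_0]$ and every target in $\mathcal G$,*

$$
\operatorname{err}\le\Pr[yF(x)\le\xi]+\varepsilon.
$$

*Proof* **Step 1. Neurons.** Let $\Psi(z)=E[y\psi(1-yz)]$. This $1$-Lipschitz function depends on the target. However, by (2),

$$
\Psi(-z)-\Psi(z)=\psi(1+z)-\psi(1-z)=2\kappa z+\delta\operatorname{clip}(z)
$$

for every target. With $Z=2R^3$, it follows that for $|z|\le Z$,

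$$
\delta\operatorname{clip}(z)=\Psi(-z)-\Psi(z)-\frac{\kappa Z}{u^2}\big(\Psi(-z/Z)-\Psi(z/Z)\big).
$$

Therefore there are target-independent vectors with $\|a'_{tj}\|\le R$ and $\|o'_{tj}\|\le2R^4$ such that

$$
N_t(\omega)=\frac1\delta\sum_{j=1}^{4B}\Psi(a_{tj}'^T\omega)\,o'_{tj}\qquad\text{whenever }\|\omega\|\le2R^2.\tag{5}
$$

**Step 2. Cells.** Put $\tau=(\xi\varepsilon)^2R^{-C_1D}$, where $C_1$ is a sufficiently large absolute constant. The hypothesis on $l$ gives $l\ge\delta^{-2D}\tau^{-2D-4}$. Define

$$
q_0=\tau,\qquad q_t=\tau^{2t+1}\delta^{2t-2}\ \ (t\ge1),\qquad \sigma_t=\tau^{t+1}\delta^t\ \ (t\ge0).
$$

We use the partition form of Lyapunov's theorem (Dvoretzky et al. 1951). Given finitely many integrable functions on an atomless probability space and finitely many nonnegative weights summing to one, there is a partition whose cells carry exactly these fractions of each integral.

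Apply it to $1$, to $\|H\|^2$, and to $g$ and $gH$ for all $g$ in a finite net of $\mathcal G$. We obtain a cell $X_0$ of mass $q_0$, cells $X_{tj}$ of mass $q_t$ for $1\le t\le D$ and $j\le4B$, and a remaining cell $X_*$. If the net is fine enough, every target in $\mathcal G$ satisfies

$$
\big|\Pr[y=1\mid X_{tj}]-\Pr[y=1]\big|\le\tau\delta/2,\qquad\big\|E[yH\mid X_0]-m_0\big\|\le\tau/2.
$$

Since $lq_t\ge\tau^{-3}\delta^{-2}$ for all $t\le D$, the inequalities of Chebyshev and Markov show that the following hold together with probability at least $1-CDR\sqrt\tau$:

$$
\begin{gathered}
\Big|\frac{\#\{i\le l:x_i\in X_{tj},\,y_i=\pm1\}}{lq_t}-\Pr[y=\pm1]\Big|\le\tau\delta\quad\text{for all }t,j,\\
\Big\|\frac1{lq_0}\sum_{x_i\in X_0}y_iH(x_i)-m_0\Big\|\le\tau,\qquad\frac1{lq_0}\sum_{x_i\in X_0}\|H(x_i)\|^2\le\tau^{-1/2}.
\end{gathered}\tag{6}
$$

Here and below, sums over samples involve only the labeled ones.

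**Step 3. The kernel.** Let $\eta>0$. Define $\Phi(x)$ with blocks $0,\dots,D$, each in $\mathbb R^r$, as follows. Blocks not mentioned are zero.

- On $X_0$, block $0$ is $H(x)/u^2$.
- On $X_{tj}$, block $t-1$ is $a'_{tj}/\sigma_{t-1}$ and block $t$ is $\sigma_to'_{tj}/(\delta q_t)$.
- On $X_*$, block $D$ is $\eta H(x)/\sigma_D$.

Take $\phi=\Phi/\eta$, $c=\eta^2/l$ and $\lambda_0=\eta^3$. Write $w=\eta\theta$ and divide (1) by $\eta^2$. The result is $1$-strongly convex in $(\theta,b/\eta)$, and its gradient depends continuously on $(\eta,\lambda/\eta^2)$. As $\eta\to0$, its minimizer therefore tends to $(\theta^0,0)$, where $\theta^0$ is the unique solution of

$$
\theta=\frac1l\sum_iy_i\psi\big(1-y_i\theta^T\Phi^0(x_i)\big)\Phi^0(x_i)\tag{7}
$$

and $\Phi^0$ is $\Phi$ at $\eta=0$. Write block $t$ of $\theta^0$ as $\sigma_t\omega_t$. For $x\in X_*$ we get $f(x)/\eta\to\omega_D^TH(x)$.

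For fixed inputs and test point, this convergence is uniform over the $2^l$ label vectors and over $\lambda\le\eta^3$. The law of the inputs does not depend on the target. We can therefore fix one $\eta$ such that, for every target, outside an event of probability at most $\varepsilon/2$,

$$
|f(x)/\eta-\omega_D^TH(x)|\le\xi/2\qquad\text{if }x\in X_*.\tag{8}
$$

**Step 4. The solution.** In the variables $\omega_t$, the function $\theta^T\Phi^0$ takes on $X_{tj}$ the constant value

$$
f_{tj}=a_{tj}'^T\omega_{t-1}+\tau\delta\,o_{tj}'^T\omega_t.
$$

Put $\widehat\Psi_{tj}=(lq_t)^{-1}\sum_{x_i\in X_{tj}}y_i\psi(1-y_if_{tj})$. Since $q_{t+1}=\tau\sigma_t^2$, Eq. (7) becomes

$$
\begin{aligned}
\omega_0&=\frac1{lq_0u^2}\sum_{x_i\in X_0}y_i\psi\Big(1-\frac\tau{u^2}y_i\omega_0^TH(x_i)\Big)H(x_i)+\tau\sum_j\widehat\Psi_{1j}a'_{1j},\\
\omega_t&=\frac1\delta\sum_j\widehat\Psi_{tj}o'_{tj}+\tau\sum_j\widehat\Psi_{t+1,j}a'_{t+1,j}\qquad(1\le t\le D),
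\end{aligned}\tag{9}
$$

where the last sum is absent for $t=D$.

Assume (6), and suppose $\|\omega_t\|\le2R^2$ for all $t$. Then

$$
|\widehat\Psi_{tj}-\Psi(a_{tj}'^T\omega_{t-1})|\le2\tau\delta(1+|f_{tj}|)+4R^6\tau\delta\le R^C\tau\delta,
$$

and in particular $|\widehat\Psi_{tj}|\le R^C$. The first term in the equation for $\omega_0$ differs from $m_0$ by at most $\tau+32R^2\sqrt\tau$. By (5), each block of the right side of (9) is therefore within $e_0=R^C\sqrt\tau$ of the corresponding block of

$$
\big(m_0,N_1(\omega_0),\dots,N_D(\omega_{D-1})\big).
$$

Each $N_t$ is $R^3$-Lipschitz, and $\|m_t\|\le R^2$. Our choice of $\tau$ gives $(2R^3)^De_0\le1$. Thus the right side of (9) maps the compact convex set

$$
\big\{\|\omega_t-m_t\|\le(2R^3)^te_0\ \text{ for }0\le t\le D\big\}
$$

continuously into itself. By Brouwer's theorem, the unique solution of (7) lies in this set. Hence $\|\omega_D-m_D\|\le R^{CD}\sqrt\tau$.

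By Markov's inequality, outside an event of total probability at most $R^{CD}\sqrt\tau/\xi\le\varepsilon/2$, we have (6), $x\in X_*$ and $|\omega_D^TH(x)-F(x)|\le\xi/2$. Together with (8), these show that $yF(x)>\xi$ implies $yf(x)>0$. □

## 4 Effect of the parameter $u$

In this section, we show that the factor $\delta^{-2}$ in Theorem 2 for $D=1$ cannot be replaced by a smaller power of $1/\delta$.

The marginal is now $N(0,I_d)$. A *slab* is a noiseless target for which $y=1$ exactly when $a<w_*^Tx\le b$, where $\|w_*\|=1$ and $-\infty\le a\le b\le\infty$. In this section $a$ and $b$ denote endpoints. Halfspaces are included, and the empty slab is represented by $a=b=0$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R$ and $\varphi$ for its density.

### 4.1 Upper bound

Let $H$ list an orthonormal basis of the polynomials of degree at most four, chosen as products of Hermite polynomials. Then $m=E[yH(x)]$ has norm at most one. We first construct a good score that is an odd polynomial in $m$. Recovering an algebraic boundary from finitely many moments by integration by parts is an idea taken from Lasserre and Putinar (2015).

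For a polynomial $g$ of degree at most two, let $X(z)=g(z)(x-z)$ and define

$$
\Lambda_x(g)=\tfrac12E_z\big[y(z)\big(z^TX(z)-\operatorname{div}X(z)\big)\big].
$$

This is linear in $m$ and affine in $x$. Put

$$
t=w_*^Tx,\qquad A=\varphi(a)(t-a),\qquad B=\varphi(b)(b-t).
$$

Gaussian integration by parts gives

$$
\Lambda_x(g)=A\,E[g(z)\mid w_*^Tz=a]+B\,E[g(z)\mid w_*^Tz=b].
$$

Here and below, a term containing $\varphi$ at an infinite endpoint is zero. Consequently,

$$
\Lambda_x(1)=A+B,\qquad\Lambda_x(z)=(aA+bB)w_*,\qquad\Lambda_x(\|z\|^2-d+1)=a^2A+b^2B,
$$

and

$$
Q(x):=\Lambda_x(1)\,\Lambda_x(\|z\|^2-d+1)-\|\Lambda_x(z)\|^2=AB(b-a)^2.
$$

Thus $Q$ is quadratic in $m$ and satisfies $yQ\ge0$. The number $\Gamma=E[yQ(x)]$ is cubic in $m$. With probability at least $1/2$, both $|t-a|$ and $|t-b|$ are at least $1/4$. Hence

$$
\Gamma\ge\tfrac1{32}\varphi(a)\varphi(b)(b-a)^2.\tag{10}
$$

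The score $\Gamma Q$ is odd in $m$, but it is too small for degenerate slabs. Two linear terms repair this.

**Lemma 2** *Let $0<\varepsilon\le1/2$, $\zeta=\varepsilon^2/64$ and*

$$
F_0(x)=\Gamma Q(x)+\zeta^{30}\Lambda_x(1)+\zeta^{31}E[y].
$$

*For every slab, $yF_0(x)\ge\zeta^{31}/4$ with probability at least $1-6\varepsilon$.*

*Proof* Discard the points with $|t|>1/\varepsilon$, $|t-a|<\varepsilon$ or $|t-b|<\varepsilon$. Also discard each of the pieces $(-\infty,a]$, $(a,b]$, $(b,\infty)$ whose mass is below $\varepsilon$. The total mass discarded is at most $6\varepsilon$.

Let $p=\Pr[y=1]$, so that $E[y]=2p-1$. We use the fact that $\varphi(a)$ is at least half the smaller of the two Gaussian tail masses at $a$, and likewise for $b$.

Suppose first that $y=1$. Then $p\ge\varepsilon$ and $A,B,Q\ge0$. If $p\ge3/4$, then $F_0\ge\zeta^{31}/2$. Otherwise one outer piece has mass at least $1/8$, so $A+B\ge\varepsilon^2/8\ge2\zeta$ and $F_0\ge\zeta^{31}$.

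Now let $y=-1$. By symmetry we may assume $t<a$. Then $A<0\le B$ and $Q\le0$. If $p\le\zeta^3$, the Cauchy–Schwarz inequality gives

$$
|A+B|=\Big|\int_a^b(st-s^2+1)\,d\gamma(s)\Big|\le\sqrt{p(t^2+2)}\le\zeta/4.
$$

Since $E[y]\le-1/2$, we get $F_0\le-\zeta^{31}/4$.

If $p>\zeta^3$, then $b-a\ge\zeta^3$, $\varphi(a)\ge\zeta^3/2$ and $|A|\ge\zeta^4$. We claim that

$$
\Gamma Q+\zeta^{30}(A+B)\le\zeta^{30}A/2.\tag{11}
$$

This is clear if $B\le|A|/2$. Otherwise $b$ is finite and

$$
\zeta^4/2<B\le\varphi(b)(|b|+1/\varepsilon)\le(2/\varepsilon)\sqrt{\varphi(b)},
$$

so $\varphi(b)\ge\zeta^{10}$. By (10), $\Gamma\ge\zeta^{20}$. Hence $\Gamma Q=-\Gamma|A|(b-a)^2B\le-\zeta^{30}B$, which proves (11).

It follows that $F_0\le\zeta^{30}(A/2+\zeta E[y])$. If $p\le1/4$, this is at most $-\zeta^{31}/2$. If $p>1/4$, then $|A|\ge\varepsilon^2/4\ge4\zeta$, and it is at most $-\zeta^{31}$. □

**Theorem 3** *Let $1/2<u<1$, $0<\varepsilon\le1/2$ and $l\ge\delta^{-2}(d/\varepsilon)^C$. There are a sample-independent kernel and $c>0$ for which asy-LapSVM with $\lambda=0$ has error at most $\varepsilon$ on every slab.*

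*Proof* We have $F_0(x)=\Pi(m)^TH(x)$ for a polynomial map $\Pi$ that does not depend on the slab. Its monomials have degree one or five. Their number and their coefficients are bounded by $(2d)^C$.

By polarization, each monomial of degree five is a combination, with bounded coefficients, of $32$ fifth powers of linear forms in $m$ of norm at most one. For $|z|\le1$,

$$
z=\operatorname{clip}(z),\qquad z^5=5\operatorname{clip}(z)-20\int_0^1s^4\operatorname{clip}(z/s)\,ds.
$$

The integrand is $4$-Lipschitz in $s$. Replacing the integral by its Riemann sum at $1/N,2/N,\dots,1$ therefore changes the right side by at most $80/N$.

Hence one layer $N_1$ of size $(d/\varepsilon)^C$ satisfies $\|N_1(m)-\Pi(m)\|\le\varepsilon\zeta^{31}/8$ for all $\|m\|\le1$. By orthonormality and Chebyshev's inequality, its score $F$ satisfies $|F-F_0|<\zeta^{31}/8$ with probability at least $1-\varepsilon^2$. Lemma 2 then gives $\Pr[yF\le\zeta^{31}/8]\le7\varepsilon$.

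The slabs are a continuous image in $L^2$ of a compact parameter set, so they form a totally bounded family. Theorem 2 with $D=1$ and $\xi=\zeta^{31}/8$ gives error at most $8\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/8$. □

### 4.2 Lower bound

By Lemma 1(i), the score is close to a weighted vote of the labels when $\delta\sqrt l$ is small. We show that such a score cannot be right on a certain family of parallel slabs at once. The two lemmas below follow the use of Gaussian moment matching and nearly orthogonal directions in statistical query lower bounds (Diakonikolas et al. 2017, 2020).

Call a function *$K$-balanced* if it is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $K$.

**Lemma 3** *Let $(t_1,\dots,t_r)\sim N(0,\Sigma)$ with $r\le5$ and $\frac45I\preceq\Sigma\preceq I$. If $|g_i|\le1$ for all $i$ and $g_1$ is $K$-balanced, then*

$$
\Big|E\prod_ig_i(t_i)\Big|\le3\cdot2^{-K/2}.
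$$

*Proof* The density of $N(0,\Sigma)$ relative to $N(0,I)$ is $(\det\Sigma)^{-1/2}E_\xi e^{\mathrm i\xi^Tt}$, where $\xi\sim N(0,\Sigma^{-1}-I)$. The variance of $\xi_1$ is at most $1/4$. The Hermite components of $e^{\mathrm i\xi_1t}$ of degree at least $K$ have total squared norm

$$
e^{-\xi_1^2}\sum_{j\ge K}\frac{\xi_1^{2j}}{j!}\le2^{-K}e^{\xi_1^2}.
$$

For fixed $\xi$ the integral over $t$ factorizes. The first factor has modulus at most $2^{-K/2}e^{\xi_1^2/2}$, and the others have modulus at most one. Averaging over $\xi$ gives the bound $(5/4)^{5/2}(4/3)^{1/2}2^{-K/2}$. □

**Lemma 4** *Let $K\ge1$, $h=10^{-6}K^{-3}$ and $I_0=(0,h]$. There are functions $\chi_1,\chi_2$ and a number $0\le\beta\le3hK^2$ such that $\chi_1$ and $1_{I_0}-\beta\chi_2$ are $K$-balanced. Each $\chi_i$ vanishes on $I_0$ and equals $1$ or $-1$ on each of at most $K+2$ intervals that partition $\mathbb R\setminus I_0$.*

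*Proof* The theorem of Hobby and Rice (1965) states that any $K$ integrable functions on an interval are all orthogonal to some $\pm1$-valued function with at most $K$ sign changes. Map $\gamma$ to the uniform measure on $(0,1)$ and apply the theorem to $t^j1_{\{t\notin I_0\}}$ for $j<K$. Setting the resulting function to zero on $I_0$ gives $\chi_1$.

If $\deg p<K$, expansion in Legendre polynomials on $[-1,1]$ gives

$$
\|p\|_\infty^2\le\tfrac12K^2\|p\|_2^2\le\tfrac12K^2\|p\|_\infty\|p\|_1.
$$

Since $1/5\le\varphi\le1/2$ on $[-1,1]$, we get $\int_{I_0}|p|\,d\gamma\le\frac54hK^2\int_{\mathbb R}|p|\,d\gamma$. Therefore the functional $p\mapsto\int_{I_0}p\,d\gamma$ has norm $\beta\le3hK^2$ when these polynomials are given the norm of $L^1(\mathbb R\setminus I_0,\gamma)$.

By the Hahn–Banach theorem, the functional is represented by a function on $\mathbb R\setminus I_0$ bounded by $\beta$. Its norm is attained at a nonzero polynomial $p_*$, so this function equals $\beta\operatorname{sign}p_*$ almost everywhere. Take $\chi_2=\operatorname{sign}p_*$ outside $I_0$. We adjust both functions at finitely many points so that their intervals have the form $(a,b]$. □

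**Theorem 4** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1/2\le u<1$, $2\le l\le e^{c_0d}$ and $\delta^2l\log^2l\le c_0$. For every design and every number of unlabeled samples, some slab has $\operatorname{err}\ge c_0/\log^4l$.*

*Proof* **Step 1. Setup.** Take $K=\lceil C_2\log l\rceil$ and the objects of Lemma 4. Choose the absolute constant $C_2$ large and then $c_0$ small, so that

$$
\frac{15\,l^22^{-K/2}}h\le h,\qquad\Delta:=\frac{2\delta\sqrt l}{1-\delta}\le\frac1{16(K+2)}.\tag{12}
$$

Let $x_0$ be the test point. By Bernstein's inequality and a union bound, if $c_0$ is small enough, then with probability at least $1/2$,

$$
\big|x_i^Tx_j/d-1_{\{i=j\}}\big|\le1/45\qquad\text{for all }0\le i,j\le l.\tag{13}
$$

Fix inputs satisfying (13), together with the unlabeled inputs and the randomness of the design. Draw $W\sim N(0,\frac9{10d}I)$ independently and put $t_i=W^Tx_i$. By (13), any five or fewer of the $t_i$ have covariance between $\frac45I$ and $I$. Each interval $J$ defines the slab $\{x:W^Tx\in J\}$.

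Let $s=s(x_0)$ be the vector in Lemma 1. It depends on neither $W$ nor $J$. If $s=0$, the classifier errs at $x_0$ for every slab. Otherwise we rescale $f(x_0)$ so that $\|s\|=1$. Define

$$
\nu(g)=\sum_{i=1}^ls_ig(t_i),\qquad\nu(J)=\nu(1_J),\qquad\vartheta=\nu(\mathbb R)/2.
$$

By Lemma 1, the score for the slab $J$ is within $\Delta$ of $2(\nu(J)-\vartheta)$. A correct prediction therefore implies

$$
\nu(J)\ge\vartheta-\Delta\ \text{ if }t_0\in J,\qquad\nu(J)\le\vartheta+\Delta\ \text{ if }t_0\notin J.\tag{14}
$$

**Step 2. Consequences of correct predictions.** Let $\mathcal J$ contain $I_0$ and every interval $J=(a,b]$ in the partitions for $\chi_1$ and $\chi_2$. For each such $J$ to the right of $I_0$, add $(0,b]$ and $(h,a]$. For each such $J$ to the left, add $(a,h]$ and $(b,0]$. The family $\mathcal J$ depends only on $K$ and has at most $19K$ members.

Suppose $t_0\in I_0$ and the prediction at $x_0$ is correct for every member of $\mathcal J$. Put $q=\nu(I_0)$. For a partition interval $J=(a,b]$ on the right, (14) gives

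$$
\nu(J)\le\vartheta+\Delta\le q+2\Delta,\qquad\nu(J)=\nu((0,b])-\nu((h,a])-q\ge-q-2\Delta.
$$

The same bounds hold on the left. Hence $|\nu(\chi_i)|\le(K+2)(q+2\Delta)$ for $i=1,2$.

Put $U=\nu(\chi_1)$ and $Z=\nu(1_{I_0}-\beta\chi_2)$. Since $(K+2)\beta\le1/2$, we have $Z\ge q/2-\Delta$. Therefore

$$
|U|\le(K+2)(2|Z|+4\Delta).\tag{15}
$$

**Step 3. Inequality (15) often fails.** Let $E_0$ denote expectation over $W$ conditional on $t_0\in I_0$. This event has probability at least $\gamma(I_0)\ge h/5$.

Expand $U^2$, $U^4$ and $Z^2$ as sums over indices. By Lemma 3 and (12), the terms in which some index occurs exactly once contribute at most $h$ in absolute value to each conditional moment. For the remaining terms, we use $|\chi_1|\le1$ and the fact that the density of $(t_0,t_i)$ is at most $5/4$ times the standard Gaussian density. This gives

$$
E_0U^2\ge1-2h\ge\tfrac12,\qquad E_0U^4\le3+h\le4,\qquad E_0Z^2\le2(h+\beta^2).
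$$

By the Paley–Zygmund inequality, $|U|\ge1/2$ with conditional probability at least $1/64$. By Chebyshev's inequality, $|Z|\ge1/(8(K+2))$ with conditional probability at most

$$
128(K+2)^2(h+\beta^2)\le1/128.
$$

In view of (12), inequality (15) fails with conditional probability at least $1/128$.

Thus, with probability at least $h/640$ over $W$, the classifier errs at $x_0$ for some $J\in\mathcal J$. Averaging over the inputs and the design, we find fixed $W\ne0$ and $J$ whose slab has error at least $h/(1280\cdot19K)$. This is at least $c_0/\log^4l$ if $c_0$ is small enough. □

### 4.3 Results and discussion

Let $l^*(d,\varepsilon,u)$ be the least $l\ge2$ for which some design, with some number of unlabeled samples, has error at most $\varepsilon$ on every slab.

**Corollary 2** *For $1/2<u<1$ and $0<\varepsilon\le1/2$,*

$$
\min\Big\{e^{c_0d},\ e^{(c_0/\varepsilon)^{1/4}},\ \frac{c_0}{4\delta^2\log^2(2/\delta)}\Big\}\le l^*(d,\varepsilon,u)\le\frac{(d/\varepsilon)^C}{\delta^2}.
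$$

*At $u=1/2$, the lower bound holds with the third term omitted.*

*Proof* The upper bound is Theorem 3. If $l$ is below the third term, then $l\le\delta^{-2}$, and hence $\delta^2l\log^2l\le c_0$. This inequality is automatic when $\delta=0$. If $l$ is also below the other two terms, Theorem 4 gives error greater than $\varepsilon$. □

Take $\varepsilon=d^{-4}$ with $d\ge2$. Throughout the range $e^{-c_0d/2}\le2u-1<1$, the corollary gives

$$
d^{-C}\le(2u-1)^2\,l^*(d,\varepsilon,u)\le d^{C}.
$$

Every fixed $u\in(1/2,1)$ therefore needs only polynomially many labels, while $u=1/2$ needs at least $e^{c_0d}$. This is compatible with the insensitivity observed by Pei et al. (2021), since $(2u-1)^{-2}\le100$ on their whole grid. The lower bound also contrasts with Corollary 1, where one cluster of constant label removes all dependence on $u$.

## 5 Conclusion

With a designed kernel, any asymmetry in the squared loss lets asy-LapSVM perform prescribed nonlinear computations on the labels. Samples with a common label allow exact evaluation of arbitrary circuits. Without them, bounded-depth networks can be simulated. On Gaussian slabs this saves exponentially many labels over LapRLS, and the dependence $(2u-1)^{-2}$ has the optimal exponent.

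The results have limitations. Our kernels are discontinuous and involve widely separated scales, the polynomial factors are large, and the graph term plays no active role in the constructions. The lower bound does not cover parameters selected from the labels, for example by cross validation. We also leave open whether Corollary 1 holds at fixed $u$ without a cluster of constant label, and whether the factor $\delta^{-2D}$ is necessary for $D\ge2$.
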